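# Local Optimality in Model-based Reinforcement Learning: Every Dynamics Class Has One of Three Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes the sample complexity of finding a locally optimal policy in model-based reinforcement learning (RL). We show that every class of deterministic dynamics falls into one of three cases. In the worst case over tasks whose policies have bounded Fisher information, an $\epsilon$-stationary policy costs $\Theta(\epsilon^{-2})$ episodes if the class is online learnable, and $\Theta(\epsilon^{-4})$ episodes if it is PAC learnable but not online learnable. For all other classes no finite number suffices. The upper bounds need no smoothness constants and do not depend on the dimension of the policy. For two-layer ReLU dynamics with $W$ parameters, the optimal bound is $\widetilde\Theta(W\epsilon^{-4})$. We also characterize local optimization with stochastic dynamics and with deterministic policies. In particular, with deterministic policies and a random initial state, local optimization is possible for exactly the same binary-valued classes as global optimization.

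## 1 Introduction

Model-based deep RL fits a network to observed transitions and improves the policy inside the fitted model. Most theory for this approach aims at a globally optimal policy and assumes that the eluder dimension, or a relative of it, is small (Russo and Van Roy, 2013; Foster et al., 2021). Dong, Yang and Ma (2021) showed that a single ReLU unit already puts global optimality out of statistical reach, and they proposed local optimality as the goal. Their algorithm, ViOlin, has a guarantee in terms of the sequential Rademacher complexity of the model class. It needs stochastic policies, and value functions that are Lipschitz in the state together with two of their derivatives.

This is a sufficient condition. It leaves open whether sequential complexity is needed, what the best rate is, and whether the policy has to be stochastic. For classification, the VC and Littlestone dimensions settle questions of this kind. We ask for the corresponding theory:

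> For which model classes can a locally optimal policy be found from a number of episodes that depends only on the class and the accuracy, and what is the optimal number?

We fix a class $\mathcal F$ that contains the unknown part of the dynamics. We then take the worst case over everything the learner knows: the reward, the policy class, the horizon and the rest of the dynamics.

**Theorem 1.1** (Informal version of Theorem 3.1). *Let $\mathcal F$ be any class of at least two deterministic models. For policies with bounded Fisher information, the number of episodes needed to find an $\epsilon$-stationary policy is*

- *$\Theta(\epsilon^{-2})$ if $\mathcal F$ has finite Littlestone dimension;*
- *$\Theta(\epsilon^{-4})$ if $\mathcal F$ has infinite Littlestone dimension but finite DS dimension;*
- *infinite if $\mathcal F$ has infinite DS dimension.*

The DS dimension extends the VC dimension to arbitrary outputs. So supervised learnability decides *whether* local optimization is possible, and online learnability decides *how fast* it is. No class has an intermediate rate such as $\epsilon^{-3}$. We highlight three consequences (see Section 3.1).

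1. For the approximate local maxima and the policy assumptions of Dong et al., the two finite rates are $\epsilon^{-4/3}$ and $\epsilon^{-8/3}$. A finite class needs $O(\epsilon^{-4/3}\log|\mathcal F|)$ episodes, with no Lipschitz assumption on values. Their regret bound becomes nontrivial at about $\epsilon^{-8}\log|\mathcal F|$ episodes.
2. ReLU networks with $W$ parameters, depth $J$ and arbitrary weights need $\widetilde O(WJ\epsilon^{-4})$ episodes. Two layers already force $\Omega(W\epsilon^{-4})$, even at logarithmic horizon.
3. A single unknown threshold has the slow rate, while linear dynamics have the fast one.

Dong et al. also asked about stochastic environments and deterministic policies. We characterize both in the RL setting.

**Theorem 1.2** (Informal version of Theorems 4.1 and 4.2). *When the unknown part of the dynamics is a random bit, local optimization of stochastic policies is possible exactly when the fat-shattering dimension is finite at every scale. With deterministic policies and a fixed initial state, the sample complexity is of the order of the Littlestone dimension. With deterministic policies and a random initial state, a binary-valued class permits local optimization exactly when its eluder dimension is finite, in which case it also permits global optimization.*

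**Supervised learning vs. online learning.** A model that predicts most trajectories of the current policy also predicts the gradient of the return. Bounded Fisher information keeps the model accurate within distance $\epsilon$ of that policy, and a step of this length gains $\epsilon^2$. Hence $\epsilon^{-2}$ rounds of supervised learning suffice, each with about $\epsilon^{-2}$ episodes.

Our main technical contribution is the converse: *every* class that is not online learnable must pay for all of these rounds. From a Littlestone tree we build a policy landscape whose stationary points all encode a leaf. The landscape has $\epsilon^{-2}$ levels, and we show that each level costs $\epsilon^{-2}$ episodes, even to a learner that runs arbitrary policies.

**Organization.** Section 2 gives the setup. Section 3 states the main theorem and the algorithms. Section 4 treats stochastic dynamics and deterministic policies, and Section 5 states the lower bounds. Appendices A, B and C prove the results of Sections 5, 3 and 4 respectively. Appendix D proves a helper lemma.

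## 2 Problem Setup and Preliminaries

The letters $c$ and $C$ denote positive absolute constants. As is customary, we take measurability for granted.

### 2.1 Reinforcement Learning with an Unknown Component

A *model class* is a set $\mathcal F$ of at least two functions from $\mathcal X$ to $\mathcal Y$, where both sets are arbitrary. A *task* specifies a horizon $H$, an initial distribution $\mu$, a query map $x$, an update map $\Gamma$, a return $R$, policies $\{\pi_\psi:\psi\in\mathbb R^d\}$ and a weight decay $\lambda\ge0$. Under a model $f$, an episode is generated by
$$s_1\sim\mu,\qquad a_h\sim\pi_\psi(\cdot\mid s_h),\qquad y_h=f(x(s_h,a_h)),\qquad s_{h+1}=\Gamma(s_h,a_h,y_h).$$
We call $x(s_h,a_h)$ a *query*. A step may also make no query. The trajectory is $\tau=(s_h,a_h,y_h)_{h\le H}$, its return is $R(\tau)\in[0,1]$, and the objective is
$$\eta(f,\psi)=\mathbb E_{f,\psi}[R(\tau)]-\tfrac\lambda2\|\psi\|^2 .$$

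Taking $x(s,a)=(s,a)$, $\Gamma(s,a,y)=y$ and $\lambda=0$ gives the RL setting of Dong et al. In general, $x$ and $\Gamma$ are the known part of the dynamics. A characterization in terms of $\mathcal F$ needs some freedom of this kind, since otherwise the complex part of $\mathcal F$ could be unreachable. Our upper bounds hold for all $\lambda\ge0$. Our lower bounds use $\lambda>0$, as do the bandit examples of Dong et al.

The learner knows the task and $\mathcal F$, but not the true model $f^\star\in\mathcal F$. In each episode it runs a policy and observes $\tau$. Our algorithms run only policies $\pi_\psi$, while our lower bounds allow any policy.

### 2.2 Regular Tasks and Sample Complexity

Let $\pi_\psi(\tau)=\prod_h\pi_\psi(a_h\mid s_h)$, and let $\partial_w$ be the derivative in $\psi$ along $w$. The conditions below are required for every $g:\mathcal X\to\mathcal Y$, every $\psi$ and every unit vector $w$.

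- A task is **2-regular** if $\mathbb E_{g,\psi}[(\partial_w\log\pi_\psi(\tau))^2]\le1$, that is, if its Fisher information is at most the identity.
- A task is **4-regular** if $\mathbb E_{g,\psi}[(\partial_w\log\pi_\psi(\tau))^4]\le1$ and $\mathbb E_{g,\psi}[(\partial_w^2\pi_\psi(\tau)/\pi_\psi(\tau))^2]\le1$.

As part of $q$-regularity we require the usual likelihood-ratio formulas. For bounded $Z(\tau)$, the map $\psi\mapsto\mathbb E_{g,\psi}Z$ is $q/2$ times continuously differentiable, and $\partial_w^j\mathbb EZ=\mathbb E[Z\,\partial_w^j\pi_\psi/\pi_\psi]$ for $j\le q/2$.

The constant 1 is a normalization. Assumption 4.2 of Dong et al. gives the 4-regular moment bounds once $\psi$ is rescaled by a polynomial in $H$ and their constants.

A parameter $\psi$ is *$\epsilon$-stationary* if $\|\nabla\eta(f^\star,\psi)\|\le\epsilon$. It is an *$\epsilon$-approximate local maximum* if also $\lambda_{\max}(\nabla^2\eta(f^\star,\psi))\le\sqrt\epsilon$.

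Let $N_2(\mathcal F,\epsilon)$ be the least $n$ with the following property. For every 2-regular task, some algorithm uses $n$ episodes and, for every $f^\star\in\mathcal F$, outputs an $\epsilon$-stationary point with probability at least $2/3$. Define $N_4(\mathcal F,\epsilon)$ in the same way, with 4-regular tasks and approximate local maxima.

### 2.3 Preliminary on Combinatorial Dimensions

A *pseudo-cube* is a finite nonempty set $Q\subseteq\mathcal Y^m$ in which every element has, for every $i$, a neighbor in $Q$ that differs from it exactly in coordinate $i$. The *DS dimension* $D$ is the supremum of the $m$ for which the restriction of $\mathcal F$ to some $m$ points contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014). It is finite exactly when $\mathcal F$ is PAC learnable (Brukhim et al., 2022).

A *Littlestone tree* is a complete binary tree with a point of $\mathcal X$ at each internal node and two distinct labels on the edges below that node. The labels along every root-to-leaf path must be realized by some $f\in\mathcal F$. The *Littlestone dimension* $L$ is the supremum of the depths of such trees. It is finite exactly when $\mathcal F$ is online learnable (Littlestone, 1988; Daniely et al., 2015). We have $1\le D\le L\le\log_2|\mathcal F|$.

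Suppose $L<\infty$, and let $V\subseteq\mathcal F$ be the set of models consistent with the data. The *standard optimal algorithm* (SOA) predicts at $x$ a label $y$ that maximizes the Littlestone dimension of $\{f\in V:f(x)=y\}$. Observing a wrong prediction lowers the Littlestone dimension of $V$. So if the SOA is updated between episodes, it errs in at most $L$ of them.

## 3 Model-based Algorithms for Stochastic Policies

For $q\in\{2,4\}$ put $\alpha=\epsilon^{q/(q-1)}$. Thus $\alpha=\epsilon^2$ for $q=2$ and $\alpha=\epsilon^{4/3}$ for $q=4$.

**Abstraction of the analysis.** The *error* of a model $g$ at $\psi$ is
$$e_g(\psi)=\Pr\nolimits_{f^\star,\psi}[\,g\text{ and }f^\star\text{ differ at some query of }\tau\,].$$
Following Dong et al., we call $\eta(g,\cdot)$ the virtual return. Both algorithms look for a pair $(g,\psi)$ such that (i) $\psi$ is nearly a local maximum of the virtual return, and (ii) $e_g(\psi)\lesssim\alpha$.

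> **Algorithm 1: Proximal Virtual Ascent with a Supervised Learner**
>
> 1. Set $\psi_0=0$. For $t=0,\dots,T-1$:
>    - Run $\pi_{\psi_t}$ for $n$ episodes, and fit a model $g_t$ to them by Lemma 3.3.
>    - Let $\psi_{t+1}$ maximize $\eta(g_t,\psi)-\|\psi-\psi_t\|^q$.
> 2. Output a uniformly random one of $\psi_1,\dots,\psi_T$.

> **Algorithm 2: Virtual Ascent with an Online Learner**
>
> 1. For $t=1,\dots,T$:
>    - Let $g_t$ be the SOA predictor for all data so far.
>    - Let $\psi_t$ maximize $\eta(g_t,\psi)-\frac{\epsilon^2}{16}\|\psi\|^2$, and run $\pi_{\psi_t}$ once.
> 2. Output a uniformly random one of $\psi_1,\dots,\psi_T$.

The maximizers exist because the objectives are continuous and tend to $-\infty$. Neither template is new. Algorithm 1 is a proximal form of the trust-region methods of Luo et al. (2019) and Sun et al. (2018). Algorithm 2 is a variant of ViOlin. Our main theorem shows that one of the two has the optimal rate for every learnable class.

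**Theorem 3.1.** *For every model class $\mathcal F$, every $q\in\{2,4\}$ and every $\epsilon\le c$,*
$$\frac c\alpha\min\Big\{\sqrt L,\frac1\alpha\Big\}\ \le\ N_q(\mathcal F,\epsilon)\ \le\ \frac C\alpha\min\Big\{L,\frac D\alpha\Big\}.$$
*Moreover, $N_2(\mathcal F,\epsilon)\ge cD/\alpha$. If $D=\infty$ and $\mathcal Y$ is finite, then also $N_4(\mathcal F,\epsilon)=\infty$.*

For a fixed class and $\epsilon\to0$, this gives the following table.

| | $L<\infty$ | $L=\infty$, $D<\infty$ | $D=\infty$ |
|---|---|---|---|
| $N_2$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-4})$ | $\infty$ |
| $N_4$ | $\Theta(\epsilon^{-4/3})$ | $\Theta(\epsilon^{-8/3})$ | $\infty$ (finite $\mathcal Y$) |

### 3.1 Instantiations of Theorem 3.1

**Finite classes.** Here $L\le\log_2|\mathcal F|$, so $N_4=O(\epsilon^{-4/3}\log|\mathcal F|)$. The exponent is optimal for every such class.

**Linear dynamics.** For all linear maps on $\mathbb R^p$ we have $D=L=p$. Indeed, the values on a basis are free, and a consistent learner errs only outside the span of earlier queries. Thus $N_2=\Theta(p\,\epsilon^{-2})$.

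**A threshold.** The class $\{x\mapsto\mathbf 1[x\ge\theta]:\theta\in\mathbb R\}$ models a switch or a contact at an unknown position. It has $D=1$ and $L=\infty$, so $N_2=\Theta(\epsilon^{-4})$. Bounds based on sequential complexity are vacuous for this class.

**ReLU networks.** Networks of a fixed architecture with $W$ parameters and depth $J$ have $D=O(WJ\log W)$ (Appendix B.3). Hence $N_2=O(WJ\log W\cdot\epsilon^{-4})$, with no bound on the weights. Theorem 5.3 gives a matching lower bound for two layers, up to the logarithm.

### 3.2 Proof Sketch for Theorem 3.1

The upper bounds rest on two lemmas. The first says that the error of a model controls the gap between real and virtual returns, and that the error changes slowly with the policy.

**Lemma 3.2.** *In a $q$-regular task, fix any model $g$ and let $\delta=\eta(f^\star,\cdot)-\eta(g,\cdot)$. Then $|\delta|\le e_g$ and $\|\nabla\delta\|\le2e_g^{1-1/q}$. If $q=4$, then also $\|\nabla^2\delta\|\le2e_g^{1/2}$. For all $\psi$ and $\psi'$,*
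$$e_g(\psi')\le8e_g(\psi)+\tfrac12\|\psi'-\psi\|^q. \tag{1}$$

The second says that whole trajectories are as easy to learn as single transitions. It follows from a theorem of Z. Li (2026) on autoregressive learning. We include a proof in Appendix D.

**Lemma 3.3.** *From $n$ episodes of $\pi_\psi$ one can choose $g\in\mathcal F$ with $\mathbb E[e_g(\psi)]\le3D/n$.*

By (1), the penalty in Algorithm 1 is larger than the additional model error caused by a step. So every long virtual step is also a real improvement. The return is bounded, so most steps are short, and a short step ends at an approximate solution. This is why no smoothness constant appears. In Algorithm 2 the errors sum to at most $L$ in expectation, so most of them are below $\alpha$. The details are in Appendix B. The lower bounds are Theorems 5.1 and 5.2.

## 4 Stochastic Dynamics and Deterministic Policies

**Stochastic dynamics.** The reduction to supervised learning does not need exact observations. Let a model be a probability kernel, so that $y_h\sim f(\cdot\mid x(s_h,a_h))$, and require 2-regularity under all kernels. A class $\mathcal F\subseteq[0,1]^{\mathcal X}$ defines kernels by $y\sim\mathrm{Bernoulli}(f(x))$.

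Such a class *$\gamma$-shatters* $x_1,\dots,x_m$ if there are $r_i\in[0,1]$ such that, for each $\theta\in\{\pm1\}^m$, some $f\in\mathcal F$ has $\theta_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The supremum of such $m$ is the fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal F)$.

**Theorem 4.1.**

1. *Run Algorithm 1 on a 2-regular task, with penalty $3\|\psi-\psi_t\|^2$ and arbitrary fitted kernels $g_t$. Let $\mathsf h_t$ be the Hellinger distance between the trajectory laws of $\pi_{\psi_t}$ under $g_t$ and under $f^\star$. Then*
$$\frac1T\sum_{t=1}^T\|\nabla\eta(f^\star,\psi_t)\|^2\le\frac CT+\frac CT\sum_{t=0}^{T-1}\mathsf h_t^2 .$$
2. *For a Bernoulli class, the sample complexity of finding an $\epsilon$-stationary point in 2-regular tasks of horizon $H$ is finite for all $H$ and $\epsilon$ if and only if $\mathrm{fat}_\gamma(\mathcal F)<\infty$ for all $\gamma>0$.*

**Deterministic policies.** We return to deterministic models. Call a task *smooth* if its policies are deterministic and $\nabla\eta(f,\cdot)$ is Lipschitz, uniformly over $f\in\mathcal F$. The Lipschitz constant may depend on the task. As Dong et al. point out, such constants can be exponential in $H$, so we ask for bounds that do not involve them.

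We use the value-based goal behind their local regret. Call $\psi$ *$\epsilon$-competitive* if
$$\eta(f^\star,\psi)\ge\inf\{\eta(f^\star,\psi'):\psi'\text{ is }\epsilon\text{-stationary}\}-\epsilon .$$
Both $\epsilon$-stationary points and globally $\epsilon$-optimal points are $\epsilon$-competitive.

The *eluder dimension* $d_E$ is the supremum of the $m$ for which there are $x_1,\dots,x_m$ and $f_0,\dots,f_m\in\mathcal F$ with $f_i(x_i)\ne f_0(x_i)$, and $f_i(x_j)=f_0(x_j)$ for $j<i$.

**Theorem 4.2.** *Let $\epsilon\le1/10$, and consider the worst case over smooth tasks.*

1. *If the initial state is fixed, then $18L$ episodes suffice to find an $\epsilon$-stationary point, and $L/5-1$ are necessary even for an $\epsilon$-competitive point.*
2. *Let the initial state be random and $|\mathcal Y|=2$. If $d_E<\infty$, then $\lceil6d_E/\epsilon\rceil$ episodes suffice to find a globally $\epsilon$-optimal point. If $d_E=\infty$, then no finite number suffices even for an $\epsilon$-competitive point.*

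The upper bound in part 2 is the standard argument for optimism (Wen and Van Roy, 2013). The lower bound shows that, without control of the Fisher information or of the smoothness constant, settling for local optimality makes no new binary-valued class tractable.

## 5 Lower Bounds

We show (a) that online learnability is necessary for the fast rate, (b) that supervised learnability is necessary for any rate, and (c) that the bound for ReLU networks is tight. Throughout, $\epsilon\le c$.

**Necessity of online learnability.**

**Theorem 5.1.** *For every $\mathcal F$ and $q\in\{2,4\}$, we have $N_q(\mathcal F,\epsilon)\ge c\min\{\sqrt L,1/\alpha\}/\alpha$.*

**Necessity of supervised learnability.**

**Theorem 5.2.** *For every $\mathcal F$, we have $N_2(\mathcal F,\epsilon)\ge cD\epsilon^{-2}$. If $D=\infty$ and $\mathcal Y$ is finite, then $N_4(\mathcal F,\epsilon)=\infty$.*

**Hardness of ReLU networks.** The tasks in Theorem 5.1 have horizon up to $\alpha^{-2}$. For networks a much shorter horizon is enough.

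**Theorem 5.3.** *Let $\mathcal F$ be the class of two-layer ReLU networks from $\mathbb R^2$ to $\mathbb R$ with $4m$ hidden units. Then $N_2(\mathcal F,\epsilon)\ge cm\epsilon^{-4}$, even for tasks of horizon $O(\log(m/\epsilon))$.*

These results share one construction. A *pointer system* with $m$ chains and $K$ levels on a subclass $\mathcal F_0\subseteq\mathcal F$ consists of:

- finite sets $U_{i,k}$ for $i\in[m]$ and $0\le k\le K$, with $|U_{i,0}|=1$;
- a true node $v_{i,k}(f)\in U_{i,k}$ for each $f\in\mathcal F_0$;
- a *probe*, which is an adaptive procedure with boundedly many queries. On input $(i,k,u)$ with $u\in U_{i,k-1}$, it returns $v_{i,k}(f)$ if $u=v_{i,k-1}(f)$, and fails otherwise.

**Lemma 5.4.** *Let $\beta=C_1\alpha$ for a suitable absolute constant $C_1$. Suppose that $K\beta\le1$, and that $q=2$ or $m=1$. Every pointer system yields a $q$-regular task, with horizon equal to the length of the probe, that has the following properties.*

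1. *The initial state is each pair $(i,k)\in[m]\times[K]$ with probability $\beta/m$. The episode then runs at most one probe $(i,k,u)$, where the first action chooses $u$. With the remaining probability the episode makes no query.*
2. *For $f\in\mathcal F_0$, a fixed decoding map recovers $v_{i,K}(f)$ for at least $9/10$ of the chains from any $\epsilon$-stationary point of $\eta(f,\cdot)$.*

The objective resembles the chain of Carmon et al. (2020), and the rare visits to each level resemble the probabilistic chains of Arjevani et al. (2023). Those works design the hidden information freely. Here it has to be stored in an arbitrary given class, where one careless query could reveal the whole model.

For Theorem 5.1 the probe therefore follows the true path in a Littlestone tree and stops at the first wrong guess. Even a failed probe leaks a constant number of bits. We make each pointer $K$ bits long, so that these leaks help no more than visits to the correct level.

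## 6 Additional Related Work

Ross and Bagnell (2012) reduce model-based RL to online learning, given a good exploration distribution. Luo et al. (2019) prove convergence to a local maximum with a sample bound in the total number of model and policy parameters. Pfrommer et al. (2023) find stationary policies for smooth nonlinear systems with locally linear models. These works give sufficient conditions. Cesani, Papini and Restelli (2026) prove a lower bound for policy gradient methods on a particular hard family of MDPs.

The decision-estimation coefficient of Foster et al. (2021) gives upper and lower bounds for a fixed decision problem, separated by the estimation complexity of the class. Our theorem concerns that estimation term, and shows that its online and offline versions lead to different rates. A trichotomy of a different kind holds for learning curves in classification (Bousquet et al., 2021). The sample complexity of learning entire adaptive traces was determined by Z. Li (2026), building on Pabbaraju (2026).

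## 7 Conclusion

For stochastic policies, local policy optimization is possible exactly when supervised learning is, and it is fast exactly when online learning is possible. Our results are statistical and concern the worst case over tasks. We leave three questions.

1. When $L<\infty$, the coefficient of $\epsilon^{-2}$ lies between $\max\{D,\sqrt L\}$ and $L$, up to constants. Which quantity determines it?
2. Which rates occur when the horizon is a constant?
3. Can the same rates be reached in polynomial time, given a regression oracle and only local search in the fitted model?

## A Missing Proofs in Section 5

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use $\varphi\ge0.24$ on $[-1,1]$. In each lower bound we draw $f^\star$ from a prior, so we may treat the learner as deterministic.

### A.1 Proof of Lemma 5.4

**The task.** Fix a smooth, nondecreasing, 1-Lipschitz function $\zeta$ that vanishes on $(-\infty,0]$, is constant on $[2,\infty)$, and has $\zeta(1)\ge0.9$. For a finite set $U$ and $z\in\mathbb R^U$, define a distribution $p(z)$ on $U\cup\{\varnothing\}$ by
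$$p_u(z)=\frac{\zeta(z_u)^4}{1+\sum_{u'\in U}\zeta(z_{u'})^4}\quad(u\in U),$$
with the remaining mass on $\varnothing$.

The parameter is $\psi=\kappa z$, where $z$ has a block $z_{i,k}\in\mathbb R^{U_{i,k}}$ for each $(i,k)\in[m]\times[K]$. The scale $\kappa$ is chosen below. The initial state is drawn as in property 1. At state $(i,k)$ the action is an independent pair
$$u\sim p(z_{i,k-1}),\qquad Z\sim\mathcal N(z_{i,k},I).$$
If $k=1$, then $u$ is the only element of $U_{i,0}$. All other states have a single action. Unless $u=\varnothing$, the episode runs the probe $(i,k,u)$, which we let fail on any unexpected answer. The return is 1 if the probe returns a node $v$ with $Z_v\ge0$, and 0 otherwise.

Take $\lambda=\beta/(100m\kappa^2)$. Then $\eta(f,\psi)=\frac\beta m\sum_iG_i(z_i)$ for $f\in\mathcal F_0$. Dropping the index $i$,
$$G(z)=\sum_{k=1}^KP_{k-1}\,\Phi(z_{k,v_k})-\frac{\|z\|^2}{200},\qquad P_0=1,\quad P_k=p_{v_k}(z_k). \tag{2}$$

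**Regularity.** Only the first action depends on $\psi$, so the model plays no role. Condition on $(i,k)$ and differentiate along a direction $w$ in the $z$ coordinates. In block $k-1$, set $\xi_\varnothing=\xi'_\varnothing=0$, and for $p_u>0$ set
$$\xi_u=4w_u\frac{\zeta'}{\zeta}(z_u),\qquad \xi'_u=4w_u^2\,\frac{\zeta\zeta''-\zeta'^2}{\zeta^2}(z_u).$$
The first two derivatives of $\log p_u$ are $\xi_u-\mathbb E\xi$ and $\xi'_u-\mathbb E\xi'-\operatorname{Var}\xi$. Since $p_u\le\zeta(z_u)^4$, both $\mathbb E\xi^4$ and $\mathbb E\xi'^2$ are at most $C\|w_{i,k-1}\|^4$. The first two derivatives of the Gaussian log-density are $\langle w_{i,k},Z-z_{i,k}\rangle$ and $-\|w_{i,k}\|^2$. Wherever $p_u=0$, its first two derivatives vanish too, so the likelihood-ratio formulas hold.

Recall that $\partial^2\pi/\pi=\partial^2\log\pi+(\partial\log\pi)^2$. So, given $(i,k)$, each moment in the definition of $q$-regularity is at most $C(\|w_{i,k-1}\|^2+\|w_{i,k}\|^2)^{q/2}$. Averaging over $(i,k)$ gives at most $C_0(\beta/m)\|w\|^q$ for an absolute constant $C_0$. A unit direction in $\psi$ has $\|w\|=1/\kappa$. Hence $\kappa=(C_0\beta/m)^{1/q}$ makes the task $q$-regular.

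**Stationary points.** We claim that
$$\|\nabla G(z)\|<\tfrac1{100}\quad\Longrightarrow\quad z_{k,v_k}>1>z_{k,u}\ \text{ for all }k\text{ and all }u\ne v_k. \tag{3}$$
For $u\ne v_k$, the probability $P_k$ is nonincreasing in $z_{k,u}$, so $\partial G/\partial z_{k,u}\le-z_{k,u}/100$. Therefore $\sum_{u\ne v_k}(z_{k,u})_+^2<1$. This gives $z_{k,u}<1$ and $\sum_{u\ne v_k}\zeta(z_{k,u})^4\le1$.

Now assume inductively that $P_{k-1}\ge1/5$, and let $t=z_{k,v_k}$. Since $P_k$ is nondecreasing in $t$,
$$\partial G/\partial t\ge\varphi(t)/5-t/100 .$$
The right side is at least $1/100$ both for $t\le-1$ and for $|t|\le1$. Hence $t>1$. Then $\zeta(t)^4\ge1/2$ and $P_k\ge\frac{1/2}{1+1+1/2}=\frac15$. This proves (3).

If $q=2$ or $m=1$, our choice of $\kappa$ gives
$$\|\nabla_\psi\eta\|^2=\Big(\frac\beta{m\kappa}\Big)^2\sum_i\|\nabla G_i\|^2=C_0^{-2/q}\beta^{2-2/q}\cdot\frac1m\sum_i\|\nabla G_i\|^2 .$$
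Here $\beta^{2-2/q}=C_1^{2-2/q}\epsilon^2$. For large $C_1$, an $\epsilon$-stationary point thus has $\frac1m\sum_i\|\nabla G_i\|^2\le10^{-5}$. So (3) applies to at least $9/10$ of the chains. For each of them, $v_{i,K}$ indexes the largest coordinate of $z_{i,K}$. ∎

*Remark.* One may instead draw $(i,k)$ as part of the first action. The moment bounds then hold state by state, as in Dong et al., and the lower bounds apply to all learners that run policies from the class.

### A.2 Proof of Theorem 5.1

Let $K=\lfloor\min\{\sqrt L,1/\beta\}\rfloor\ge1$, and take a Littlestone tree of depth $K^2$. Draw a uniform path $\theta\in\{0,1\}^{K^2}$, and let $f^\star$ realize it.

Use one chain with $U_k=\{0,1\}^{kK}$, and let $v_k$ be the first $kK$ bits of $\theta$. The probe $(k,u)$ starts at the root and reads the bits of $\theta$ in order, with one query per bit. It fails as soon as a bit differs from the corresponding bit of $u$. Otherwise it stops at depth $kK$.

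Only points on the true path are queried, and each answer is the label of an edge. So the history reveals exactly a prefix of $\theta$, of some length $\ell$, and the other bits remain uniform. We bound the expected increase of $\ell$ in one episode according to the level drawn.

- A level with $kK\le\ell$ reveals nothing.
- The level with $(k-1)K\le\ell<kK$ reveals at most $K$ bits.
- At the $j$-th level after that one, $u$ must match at least $j$ unknown bits. Checking $u$ reveals at most 2 new bits in expectation. The check passes with probability at most $2^{-j}$, and then $K$ more bits are revealed.

Each level has probability $\beta$, so the expected increase is at most $\beta(K+2K+K)=4\beta K$.

After $n$ episodes, Markov's inequality gives $\Pr[\ell=K^2]\le4\beta n/K$. If $\ell<K^2$, any guess of $\theta$ is right with probability at most $1/2$. By Lemma 5.4, an $\epsilon$-stationary point determines $\theta$. Therefore
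$$\tfrac23\le\tfrac12+2\beta n/K,$$
and $n\ge K/(12\beta)$. ∎

### A.3 Proof of Theorem 5.2

**The case $q=2$.** Take a pseudo-cube on $x_1,\dots,x_m$, and let the restriction of $f^\star$ be uniform on it. Use $m$ chains with $K=1$. Let $v_{i,1}=f^\star(x_i)$, and let the probe query $x_i$.

In $n$ episodes, chain $i$ is drawn with probability at most $n\beta/m$, independently of $f^\star$. Suppose it is not drawn, and condition on the initial states and on the other $m-1$ labels. The output is then fixed, while $f^\star(x_i)$ is uniform on at least two values. So the expected fraction of wrongly decoded chains is at least $(1-n\beta/m)/2$.

For a successful learner this expectation is at most $\frac13+\frac23\cdot\frac1{10}=\frac25$. Hence $n\ge m/(5\beta)$. Take $m=D$, or let $m\to\infty$ if $D=\infty$.

**The case $q=4$.** A pseudo-cube in dimension $m$ has at least $2^m$ elements. Natarajan's lemma (1989) bounds the number of restrictions to $m$ points by $(m|\mathcal Y|^2)^{d_N}$. Here $d_N$ is the largest number of points on which $\mathcal F$ contains a product of two-element sets. So $D=\infty$ and $|\mathcal Y|<\infty$ imply $d_N=\infty$.

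For any $d$ we can therefore find points $x_w$ indexed by $w\in\{\pm\}^d$, labels $y_w^+\ne y_w^-$, and models $f_1,\dots,f_d$ with $f_i(x_w)=y_w^{w_i}$. Let $z=\psi/2$ and let the action be $Z\sim\mathcal N(z,I_d)$. This policy is 4-regular. The episode queries $x_w$ for $w=\operatorname{sign}(Z)$, and its return is 1 if the answer is $y_w^+$ and 0 otherwise.

With suitable $\lambda$ we get $\eta(f_i,\psi)=\Phi(z_i)-\|z\|^2/200$, which is (2) with $K=1$. By (3), an $\epsilon$-stationary point determines $i$ when $\epsilon<1/200$. A deterministic learner has at most $2^n$ possible outputs, so for uniform $i$ it succeeds with probability at most $2^n/d$. Let $d\to\infty$. ∎

### A.4 Proof of Theorem 5.3

Let $K=\lfloor1/\beta\rfloor$ and $n_0=mK/(4\beta)$. Let $B=2^b$ be the least power of two that is at least $10(n_0+m)$.

For each $i\in[m]$, split $[i,i+1]$ into $B^K$ equal cells, and let $\theta_i$ be the midpoint of a uniformly random cell. With $w=B^{-K}/2$, put $r(t)=(\mathrm{ReLU}(t)-\mathrm{ReLU}(t-w))/w$ and
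$$f^\star(t,t')=\sum_{i=1}^m\big(r(t'-\theta_i)-r(t-\theta_i)\big).$$
This network has $4m$ hidden units. For grid points $t<t'$ in $[i,i+1]$, it equals $\mathbf 1[t<\theta_i<t']$.

Let $U_{i,k}$ be the cells of length $B^{-k}$ in $[i,i+1]$, and let $v_{i,k}$ be the one containing $\theta_i$. The probe uses one query to test whether $\theta_i\in u$. If so, it finds $v_{i,k}$ by $b$ bisection queries. The horizon is $b+1=O(\log(m/\epsilon))$.

Compare the real environment with a modified one that keeps counters $\ell_i$, initially zero. It answers the test of a probe $(i,k,u)$ with 0 whenever $k\ge\ell_i+2$. It answers all other probes truthfully, and it increments $\ell_i$ after a successful probe with $k=\ell_i+1$.

In the modified environment, the base-$B$ digits of $\theta_i$ in positions $\ell_i+1,\dots,K$ remain uniform given the history. This has two consequences. First, each forced answer is wrong with probability at most $1/B$, so the two environments differ with probability at most $n/B$. Second, a chain with $\ell_i<K$ is decoded correctly with probability at most $1/B$.

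Each episode increases $\sum_i\ell_i$ with probability at most $\beta$. By Lemma 5.4 and Markov's inequality, for $n\le n_0$ the success probability is at most
$$\frac{n+m}B+\frac{\beta n}{0.9\,mK}\le0.1+0.28<\frac23 .$$
Finally, $n_0\ge cm\epsilon^{-4}$. ∎

## B Missing Proofs in Section 3

### B.1 Proof of Lemma 3.2

Let $Z(\tau)\in[0,1]$, and let $M(\psi)$ be its expectation under any model. The likelihood-ratio formulas and Hölder's inequality give
$$\|\nabla M\|\le M^{1-1/q},\qquad\text{and for }q=4,\quad\|\nabla^2M\|\le M^{1/2}. \tag{4}$$

Let $A$ be the set of trajectories containing a query at which $g$ and $f^\star$ differ. Run both models with the same randomness. The trajectories coincide up to the first such query. So $A$ has probability $e_g$ under both models, and
$$\delta(\psi)=\mathbb E_{f^\star,\psi}[R\mathbf 1_A]-\mathbb E_{g,\psi}[R\mathbf 1_A].$$
Both terms lie in $[0,e_g(\psi)]$. Applying (4) to each gives the bounds on $\delta$.

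Applying (4) to $\mathbf 1_A$ shows that $(e_g+\gamma)^{1/q}$ is $(1/q)$-Lipschitz for every $\gamma>0$. Hence so is $e_g^{1/q}$, and
$$e_g(\psi')\le2^{q-1}\big(e_g(\psi)+q^{-q}\|\psi'-\psi\|^q\big).$$
This implies (1) for $q\in\{2,4\}$. ∎

### B.2 Proof of the Upper Bounds in Theorem 3.1

**Algorithm 1.** Write
$$\Delta_t=\|\psi_{t+1}-\psi_t\|,\qquad e_t=e_{g_t}(\psi_t),\qquad e_t'=e_{g_t}(\psi_{t+1}).$$
Step $t$ raises the virtual return by at least $\Delta_t^q$. By Lemma 3.2,
$$\eta(f^\star,\psi_{t+1})-\eta(f^\star,\psi_t)\ge\Delta_t^q-e_t-e_t'\ge\tfrac12\Delta_t^q-9e_t .$$
Since $\eta(f^\star,0)\ge0$ and $\eta\le1$, summing gives $\sum_t\Delta_t^q\le2+18\sum_te_t$.

Put $\rho_t=\Delta_t^q+8e_t$, which is at least both $\Delta_t^q$ and $e_t'$. By Lemma 3.3,
$$\frac1T\sum_t\mathbb E\rho_t\le\frac2T+\frac{78D}n\le\frac\alpha{600}$$
for $T=\lceil2400/\alpha\rceil$ and $n=\lceil10^5D/\alpha\rceil$. So a random $t$ has $\rho_t\le\alpha/200$ with probability at least $2/3$.

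At the maximizer $\psi_{t+1}$, the virtual gradient has norm $q\Delta_t^{q-1}$. For $q=4$, the virtual Hessian is at most $12\Delta_t^2I$. Lemma 3.2 now gives
$$\|\nabla\eta(f^\star,\psi_{t+1})\|\le6\rho_t^{1-1/q}\le\epsilon ,$$
and for $q=4$,
$$\lambda_{\max}(\nabla^2\eta(f^\star,\psi_{t+1}))\le14\rho_t^{1/2}\le\epsilon^{2/3}\le\sqrt\epsilon .$$
The algorithm uses $Tn=O(D/\alpha^2)$ episodes.

**Algorithm 2.** The SOA errs in at most $L$ episodes, so $\sum_t\mathbb E\,e_{g_t}(\psi_t)\le L$. With $T=\lceil48L/\alpha\rceil$, a random $t$ has $e_{g_t}(\psi_t)\le\alpha/16$ with probability at least $2/3$.

Comparing $\psi_t$ with $0$ gives $\|\psi_t\|\le4/\epsilon$. So the virtual gradient at $\psi_t$ has norm at most $\epsilon/2$. For $q=4$, the virtual Hessian is at most $(\epsilon^2/8)I$. By Lemma 3.2, the real gradient has norm at most $\epsilon$. For $q=4$, the real Hessian has top eigenvalue at most $\epsilon^2/8+\sqrt\alpha/2\le\sqrt\epsilon$. ∎

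### B.3 The DS Dimension of ReLU Networks

Fix an element $(y_1,\dots,y_m)$ of a pseudo-cube on $x_1,\dots,x_m$. By changing coordinates one at a time, we reach an element that differs from it on any prescribed set. So the functions $(x,y)\mapsto\mathbf 1[\|f(x)-y\|_1>0]$ shatter the pairs $(x_i,y_i)$.

These functions are thresholded ReLU networks with $O(W)$ parameters and depth $J+O(1)$. Such networks have VC dimension $O(WJ\log W)$ (Bartlett et al., 2019). Hence $D=O(WJ\log W)$.

## C Missing Proofs in Section 4

### C.1 Proof of Theorem 4.1

**Part 1.** Fix a kernel $g$. Write the trajectory densities under $f^\star$ and $g$ as $\pi_\psi(\tau)a(\tau)$ and $\pi_\psi(\tau)b(\tau)$, where $a$ and $b$ do not depend on $\psi$. Let
$$Z=\frac{(\sqrt a-\sqrt b)^2}{a+b}\in[0,1],\qquad Z'=\frac{a-b}{a+b},$$
so that $Z'^2\le2Z$. With $\delta=\eta(f^\star,\cdot)-\eta(g,\cdot)$, the Hellinger distance $\mathsf h(\psi)$ satisfies
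$$\mathsf h^2=\mathbb E_{f^\star}Z+\mathbb E_gZ,\qquad\delta=\mathbb E_{f^\star}[RZ']+\mathbb E_g[RZ'] .$$
By 2-regularity and Cauchy–Schwarz, $\|\nabla\mathsf h^2\|\le\sqrt2\,\mathsf h$ and $\|\nabla\delta\|\le2\mathsf h$. In particular, $\mathsf h$ is 1-Lipschitz.

Integrating $\nabla\delta$ along step $t$, we see that the real return increases by at least
$$3\Delta_t^2-(2\mathsf h_t\Delta_t+\Delta_t^2)\ge\Delta_t^2-\mathsf h_t^2 .$$
Hence $\sum_t\Delta_t^2\le1+\sum_t\mathsf h_t^2$. Also $\|\nabla\eta(f^\star,\psi_{t+1})\|\le6\Delta_t+2(\mathsf h_t+\Delta_t)$. Squaring and summing proves the claim.

**Part 2, sufficiency.** From each episode of $\pi_{\psi_t}$, keep one uniformly random step. This gives i.i.d. pairs $(x,y)$ with $\mathbb E[y\mid x]=f^\star(x)$. A step without a query counts as a point where all models equal zero.

If $\mathrm{fat}_\gamma(\mathcal F)<\infty$ for all $\gamma$, then approximate least squares achieves $\mathbb E(g(x)-f^\star(x))^2\to0$, uniformly over $f^\star$ and the distribution of $x$ (Alon et al., 1997). By a step-by-step coupling, the total variation distance between the trajectory laws is at most $H\,\mathbb E|g(x)-f^\star(x)|$. The squared Hellinger distance is at most twice this. Part 1 and Markov's inequality finish the proof.

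**Part 2, necessity.** Suppose $x_1,\dots,x_m$ are $\gamma$-shattered with witnesses $r_i$. Draw a uniform $\theta\in\{\pm1\}^m$ and a corresponding $f^\star$.

Put $z=\sqrt m\,\psi$. The initial state is a uniform $i\in[m]$, the action is $Z\sim\mathcal N(z_i,1)$, and the query is $x_i$. This task is 2-regular. Take $R=\frac12(1+(y-r_i)\mathbf 1[Z\ge0])$ and $\lambda=\frac12$. Then
$$\frac{\partial\eta}{\partial\psi_i}=\frac{(f^\star(x_i)-r_i)\varphi(z_i)-z_i}{2\sqrt m}.$$
If $\theta_iz_i\le0$, the numerator has absolute value at least $\gamma\varphi(z_i)+|z_i|\ge\gamma/5$. So the signs of a $(\gamma/40)$-stationary point agree with $\theta$ on at least $9/10$ of the coordinates.

Given the initial states, a deterministic learner has at most $2^n$ outputs. Each output is this close to at most $2^{m/2}$ sign vectors. Hence $n\ge m/2-1$, which is unbounded if $\mathrm{fat}_\gamma(\mathcal F)=\infty$. ∎

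### C.2 Proof of Theorem 4.2

**Part 1, upper bound.** Let $\Lambda$ be the Lipschitz constant of the gradients. Choose $\kappa,\gamma>0$ with $\gamma/\kappa+\Lambda\kappa d/2\le\epsilon/\sqrt d$.

In each of $6L$ rounds, let $g$ be the SOA predictor, and let $\psi$ maximize $\eta(g,\cdot)$ up to an additive $\gamma$. Draw a uniform $w\in\{\pm1\}^d$, and run the three parameters $\psi$ and $\psi\pm\kappa w$.

If $g$ makes no error, the real and virtual returns agree at all three points. Then $\eta(f^\star,\psi\pm\kappa w)\le\eta(f^\star,\psi)+\gamma$, and so $|\langle\nabla\eta(f^\star,\psi),w\rangle|\le\epsilon/\sqrt d$. If $\psi$ is not $\epsilon$-stationary, then with probability at least $1/2$,
$$|\langle\nabla\eta(f^\star,\psi),w\rangle|\ge\|\nabla\eta(f^\star,\psi)\|_\infty>\epsilon/\sqrt d .$$
Thus a round whose $\psi$ is not $\epsilon$-stationary produces an error with probability at least $1/2$. The expected number of such rounds is at most $2L$. Output the $\psi$ of a random round.

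**Part 1, lower bound.** Take a Littlestone tree of finite depth $K\le L$ and a uniform path $\theta\in\{\pm1\}^K$. The first action is $z=100K\psi\in\mathbb R^K$, and later states have a single action. The episode reads $\theta_1,\theta_2,\dots$ and stops after the first $k$ with $\theta_kz_k\le0$. Any answer other than the label of the $+1$ edge is read as $-1$, so every $f\in\mathcal F$ defines a path.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Choose the return and the weight decay so that
$$\eta=\frac1K\sum_{k=1}^K\Big[\Phi(\theta_kz_k)\prod_{j<k}\chi(\theta_jz_j)-\frac{z_k^2}{200}\Big].$$
The return depends only on the bits that were read, and the task is smooth.

Let $t_k=\theta_kz_k$. At an $\epsilon$-stationary point, $|\partial(K\eta)/\partial t_k|<1/100$. If $t_j>1$ for all $j<k$, this derivative is at least $\varphi(t_k)-t_k/100$, which forces $t_k>1$. So all $t_k>1$. The derivative then equals $\varphi(t_k)-t_k/100$, which forces $t_k<3$. Hence $\eta\ge\Phi(1)-9/200\ge0.79$.

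An $\epsilon$-competitive point therefore has $\eta\ge0.69$, and running it would read at least $0.69K$ bits. Each episode reveals at most 2 new bits in expectation. Counting the output as one more episode gives $2(n+1)\ge\frac23\cdot0.69K$, so $n\ge K/5-1$.

**Part 2, upper bound.** In episode $t$, choose a model $g_t\in\mathcal F$ consistent with the data and a parameter $\psi_t$ that jointly maximize $\eta(g_t,\psi_t)$ up to $\epsilon/6$. Run $\psi_t$.

The bound $|\delta|\le e_g$ in Lemma 3.2 does not use regularity. So $\psi_t$ is suboptimal by at most $\epsilon/6+e_{g_t}(\psi_t)$. The episodes in which $g_t$ errs form a sequence as in the definition of $d_E$, with $f_0=f^\star$. Hence $\sum_t\mathbb E\,e_{g_t}(\psi_t)\le d_E$. A random one of $\lceil6d_E/\epsilon\rceil$ iterates has expected suboptimality at most $\epsilon/3$, and Markov's inequality applies.

**Part 2, lower bound.** A *star* of size $m$ consists of points $x_1,\dots,x_m$ and models $f_0,\dots,f_m$ such that, among these points, $f_i$ differs from $f_0$ exactly at $x_i$. G. Li et al. (2022) prove that a binary-valued class with $d_E=\infty$ has $L=\infty$ or contains stars of every size. Part 1 covers the first case. In the second, take a star of size $m\ge4$, and let $f^\star=f_i$ for a uniform $i\in[m]$.

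The first action is $z=\psi/\kappa\in\mathbb R$, and later states have a single action. Let $b$ be a smooth even function that is nonincreasing in $|t|$, equals 1 for $|t|\le1/4$, and vanishes for $|t|\ge1/2$. There are two initial states.

- With probability $1-1/m$, the episode queries $x_j$ for the $j\in[m]$ nearest to $z$. The return is $b(z-j)$ if the answer differs from $f_0(x_j)$, and 0 otherwise.
- With probability $1/m$, it queries all the points. The return is $1/(1+(z-j)^2)$ for the first $j$ whose answer differs from $f_0(x_j)$, and 0 if there is none.

The task is smooth. With suitable $\lambda$,
$$\eta(f_i,\psi)=\Big(1-\frac1m\Big)b(z-i)+\frac1{m(1+(z-i)^2)}-\frac{\kappa z^2}2 .$$
The derivative in $z$ is at most $-\kappa$ for $z\ge i+1/4$, and at least $\kappa$ for $z\le-1$. On $[-1,i-1/4]$ it is at least $cm^{-4}-\kappa m$, which exceeds $\kappa$ when $\kappa$ is a small multiple of $m^{-5}$. On all three ranges, $|\partial\eta/\partial\psi|\ge1$.

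So every $\epsilon$-stationary point has $|z-i|<1/4$ and value at least $1/2$. Every $\epsilon$-competitive point then has $|z-i|<1/2$, and thus identifies $i$.

In $n$ episodes the rare state appears with probability at most $n/m$. Otherwise, each episode and the output test one candidate for $i$. Hence $(2n+1)/m\ge2/3$. Let $m\to\infty$. ∎

## D Helper Lemma

**Proof of Lemma 3.3.** Steps 1 and 2 follow Z. Li (2026), and the counting in Step 2 is due to Pabbaraju (2026).

An episode is a function $\tau(\omega,f)$ of the model and a seed $\omega$. The seed consists of the initial state and the randomness used to sample actions. The learner sees the seed and knows its distribution. Given the seed, we identify a trajectory with its sequence of answers.

Fix $n+1$ seeds. Let $\mathcal W$ be the set of tuples $(\tau(\omega_i,f))_{i\le n+1}$ for $f\in\mathcal F$, and let $V\subseteq\mathcal W$ be finite.

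*Step 1: functions of at most $D$ coordinates span $\mathbb R^V$.* Suppose not. Then some nonzero $\nu:V\to\mathbb R$ has zero marginal on every set of at most $D$ coordinates. Take a minimal set $I$ on which its marginal is nonzero, and replace $\nu$ by that marginal. Then $|I|>D$, and $\nu$ is *balanced*: summing out any one coordinate gives zero.

Fix $i\in I$. For a prefix $w$ of answers, let $\nu_w$ be the sum of $\nu$ over all $i$-th entries that extend $w$. This is a function of the other coordinates. It is zero for the empty prefix and nonzero for some complete sequence. So there is a prefix $w$ with $\nu_w=0$ and $\nu_{wy}\ne0$ for some answer $y$.

Let $x_i$ be the query that follows $w$ under $\omega_i$. Replace $\nu$ by the function $(y,\cdot)\mapsto\nu_{wy}(\cdot)$, which is again nonzero and balanced. Each point of its support is realized by some $f\in\mathcal F$, with $f(x_i)$ in coordinate $i$.

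Do this for each $i\in I$ in turn. The support of a nonzero balanced function is a pseudo-cube. We have thus found one on $|I|>D$ points, a contradiction.

*Step 2: a predictor.* Choose a basis of $\mathbb R^V$ among the functions of at most $D$ coordinates. Let $V_{-i}$ be the projection of $V$ that deletes coordinate $i$. At most $|V_{-i}|$ basis elements omit coordinate $i$. Each basis element omits at least $n+1-D$ coordinates, so
$$\sum_i|V_{-i}|\ge(n+1-D)|V| .$$

Call $(i,v_{-i})$ an edge of $v\in\mathcal W$. Each $v$ has $n+1$ edges, so Hall's theorem applies even if $\mathcal W$ is infinite. It assigns to every $v$ at least $n+1-D$ of its edges, with no edge assigned twice.

Given all trajectories except the $i$-th, predict the missing one from the tuple that owns this edge, and arbitrarily if no tuple does. For each $f\in\mathcal F$, this rule errs for at most $D$ values of $i$. Insert the test seed at a uniformly random position among the $n$ training seeds. The resulting predictor $\hat\tau$ has expected error at most $D/(n+1)$.

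*Step 3: a model.* Choose $g\in\mathcal F$ that minimizes $\Pr_\omega[\tau(\omega,g)\ne\hat\tau(\omega)]$ up to $1/n$. This needs no further episodes, because the seed distribution is known. Since $f^\star$ is a candidate, the triangle inequality gives
$$\mathbb E\,e_g(\psi)\le\frac{2D}{n+1}+\frac1n\le\frac{3D}n .$$
∎
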